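\documentclass[aps,reprint,onecolumn,tightenlines]{revtex4-1}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb, bm}
\usepackage{braket}
\usepackage{hyperref}
\hypersetup{colorlinks=true, linkcolor=blue, citecolor=red, urlcolor=blue}

\newtheorem{proposition}{Proposition}
\newcommand{\Ibb}{\mathbb{I}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\vabs}[1]{\left\| #1 \right\|}

\begin{document}
\title{A short proof of the lower bound for expectation value estimation with parametrized quantum circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The cost of estimating an expectation value on a quantum device depends on the measurement circuits that the device can run.
Wu et al.\ quantified this dependence with a sample complexity lower bound for all single-copy adaptive strategies that use a given parameterized circuit.
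We give a short, self-contained proof of their bound, consisting of one identity for a single copy and one application of the Cauchy--Schwarz inequality.
The proof uses two states built from the positive and negative parts of the observable, so no perturbation has to be kept small.
It yields a better constant, a logarithmic dependence on the failure probability, and a range of accuracies that can be exponentially wider than the one covered by the original argument.
Additionally, we show that this range cannot be enlarged by any constant factor.
\end{abstract}
\maketitle

\section{Introduction}

Energies, fidelities and correlation functions all take the form $\Tr(\rho H)$, where $\rho$ is an unknown $n$-qubit state and $H$ is a known observable.
Many protocols estimate such quantities from measurements on one copy at a time, including classical shadows~\cite{huang2020,bertoni2024} and Pauli grouping methods~\cite{verteletskyi2020,wu2023}.
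Near-term devices can apply only shallow circuits before readout, so it is important to know how many copies this restriction costs.

Wu, Kong, Yan, Wei and Liu~\cite{wu2024} studied this problem for a given $L$-depth parameterized circuit $U_L(\theta)$.
Let $H_0=H-2^{-n}\Tr(H)\Ibb$, and define
\begin{equation}
\Scal=\{U_L(\theta)^\dagger\ket{b} : \theta \text{ arbitrary},\ b\in\{0,1\}^n\},\qquad
\delta(H_0)=\sup_{\ket{\psi}\in\Scal}\bra{\psi}H_0\ket{\psi}^2 .
\label{eq:defs}
\end{equation}
Their main theoretical result, Proposition~3 of Ref.~\cite{wu2024}, states that every single-copy adaptive strategy using this circuit needs
\begin{equation}
T=\Omega\left(\frac{\Tr(H_0^2)^2}{\epsilon^2\,\delta(H_0)\,4^n}\right)
\label{eq:target}
\end{equation}
copies to reach additive error $\epsilon$ with probability at least $2/3$ on every state.
Some restriction on $\epsilon$ is implicit here, since no copies are needed once $\epsilon\ge\vabs{H_0}_2$, where $\vabs{\cdot}_2$ is the spectral norm.
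The proof in Ref.~\cite{wu2024} gives the constant $1/27$ and requires
\begin{equation}
\epsilon\le\frac{\Tr(H_0^2)}{3\cdot 2^n\vabs{H_0}_2}.
\label{eq:oldrange}
\end{equation}

That proof follows the learning tree method of Chen, Cotler, Huang and Li~\cite{chen2021}, which combines Le Cam's lemma~\cite{yu1997} with a one-sided estimate of the likelihood ratio for a mixture of hypotheses.
Related bounds have been obtained by a martingale analysis on the tree, for Pauli observables under restricted measurements~\cite{chen2024} and for general observables at high precision~\cite{chen2026}.
The textbook route to bounds of this type passes through the relative entropy, its chain rule and Pinsker's inequality~\cite{tsybakov2009}.
For measurement settings fixed in advance, Seshadri et al.~\cite{seshadri2021} expressed the nearly optimal error through classical fidelities.

In this work, we prove Eq.~\eqref{eq:target} directly from the Born rule.
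We compare the two states proportional to $\Ibb+a|H_0|\pm aH_0$, where $|H_0|=\sqrt{H_0^2}$.
For every $a>0$ both operators dominate the identity.
This one fact shows that the states are valid and also bounds what any outcome reveals about them.
We multiply that bound over the rounds and apply the Cauchy--Schwarz inequality.
The argument covers every accuracy below
\begin{equation}
\epsilon_*:=\frac{\Tr(H_0^2)}{\Tr|H_0|}.
\label{eq:threshold}
\end{equation}

Several ingredients are borrowed.
Reducing estimation to two hypotheses is Le Cam's idea.
Multiplying along a sequence of outcomes and pairing opposite perturbations into a difference of squares both appear in Refs.~\cite{chen2021,wu2024}.
Our last step is the classical Bhattacharyya bound on the error of a test~\cite{kailath1967}, which we derive in one line.
Reference states other than $\Ibb/2^n$ are used in Ref.~\cite{chen2026}, and Ref.~\cite{vence2026} splits a perturbation into positive and negative parts in a readout problem for nonnegative vectors.
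Our contribution is the choice of states that lets these steps run without side conditions, together with the resulting threshold $\epsilon_*$.

We also answer a question raised by the restriction~\eqref{eq:oldrange}: \emph{For which accuracies does Eq.~\eqref{eq:target} hold?}
On the range $\epsilon\le C\epsilon_*$, it holds with a constant depending only on $C$ when $C<1$, and it can fail by a factor exponential in $n$ when $C>1$.

\section{Single-copy estimation framework}
\label{sec:framework}

We use the model of Ref.~\cite{wu2024}.
A single-copy adaptive strategy first draws a random seed, independently of $\rho$.
In round $t=1,\dots,T$, it chooses $\theta_t$ from the seed and the earlier outcomes, applies $U_L(\theta_t)$ to a fresh copy of $\rho$, and obtains $b_t\in\{0,1\}^n$ by a computational basis measurement.
It then outputs a number $v$, and it \emph{fails} if $|v-\Tr(\rho H)|>\epsilon$.
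A strategy that stops early can be padded with measurements whose outcomes it ignores.

Once the seed is fixed, the record $\bm b=(b_1,\dots,b_T)$ determines the output and the vectors $\ket{\psi_t}=U_L(\theta_t)^\dagger\ket{b_t}\in\Scal$, whatever the input state.
By the Born rule, the record has probability
\begin{equation}
p_\rho(\bm b)=\prod_{t=1}^T\bra{\psi_t}\rho\ket{\psi_t}.
\label{eq:born}
\end{equation}
This is all that the lower bound needs.

For the examples in Sec.~\ref{sec:tight}, we also recall the importance sampling upper bound, Proposition~1 of Ref.~\cite{wu2024}.
The samples are bounded, so their average can replace the median of means used there.
Appendix~\ref{app:greedy} reviews why the required decompositions exist.

\begin{proposition}[Importance Sampling Upper Bound]
\label{prop:upper}
Let $\widehat H=\sum_{k=1}^K U_L(\theta^{(k)})^\dagger\Lambda_kU_L(\theta^{(k)})$, with nonzero real diagonal matrices $\Lambda_k$, satisfy $\|H-\widehat H\|_2\le\epsilon_1$.
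Put $M=\sum_k\vabs{\Lambda_k}_2$.
Then $T=\lceil 2M^2\ln(2/\eta)/\epsilon_2^2\rceil$ copies suffice to reach error $\epsilon_1+\epsilon_2$ with failure probability at most $\eta$.
\end{proposition}

\begin{proof}
In each round, pick $k$ with probability $q_k=\vabs{\Lambda_k}_2/M$, measure after $U_L(\theta^{(k)})$, and record $\bra{b}\Lambda_k\ket{b}/q_k$.
These values are independent and lie in $[-M,M]$.
Their mean $\Tr(\rho\widehat H)$ is within $\epsilon_1$ of $\Tr(\rho H)$.
By Hoeffding's inequality~\cite{hoeffding1963}, the average of $T$ such values deviates from its mean by more than $\epsilon_2$ with probability at most $2e^{-T\epsilon_2^2/(2M^2)}\le\eta$.
\end{proof}

\section{Lower bound for sample complexity}
\label{sec:lower}

We now state and prove the main result.
We assume $H_0\ne0$, since otherwise there is nothing to estimate.
If $\delta(H_0)=0$, the statement means that no finite $T$ suffices.

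\begin{proposition}[Sample Complexity Lower Bound]
\label{prop:lower}
Let $H$ be an $n$-qubit Hermitian operator, and let $0<\epsilon<\epsilon_*$ and $0<\eta<1/2$.
Suppose that a single-copy adaptive strategy using $U_L(\theta)$ and $T$ copies estimates $\Tr(\rho H)$ to error $\epsilon$, with failure probability at most $\eta$ for every state $\rho$.
Then
\begin{equation}
T\ \ge\ \ln\!\left(\frac{1}{4\eta(1-\eta)}\right)\left(1-\frac{\epsilon}{\epsilon_*}\right)^2\frac{\Tr(H_0^2)^2}{\epsilon^2\,\delta(H_0)\,4^n}.
\label{eq:main}
\end{equation}
\end{proposition}

\begin{proof}
Write $\delta=\delta(H_0)$. For $a>0$, put $N=2^n+a\Tr|H_0|$ and
\begin{equation}
\rho_\pm=\frac{\Ibb+a|H_0|\pm aH_0}{N},\qquad \sigma=\frac{\rho_++\rho_-}{2}.
\end{equation}
Since $\Tr H_0=0$ and $|H_0|\pm H_0\succeq0$, these are density matrices and $\rho_\pm\succeq\Ibb/N$.
The values $\Tr(\rho_\pm H)$ differ by $2a\Tr(H_0^2)/N$, which exceeds $2\epsilon$ whenever
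\begin{equation}
a>a_0:=\frac{2^n\epsilon}{(1-\epsilon/\epsilon_*)\Tr(H_0^2)}.
\end{equation}
Fix such an $a$.
By averaging, we can also fix a seed for which the failure probabilities on $\rho_+$ and $\rho_-$ sum to at most $2\eta$.

For $\ket{\psi}\in\Scal$, abbreviate $\langle A\rangle=\bra{\psi}A\ket{\psi}$.
Since $\langle H_0\rangle^2\le\delta$ and $\langle\rho_\pm\rangle\ge1/N$,
\begin{equation}
\langle\sigma\rangle^2=\langle\rho_+\rangle\langle\rho_-\rangle+\frac{a^2\langle H_0\rangle^2}{N^2}
\le(1+a^2\delta)\,\langle\rho_+\rangle\langle\rho_-\rangle .
\label{eq:onecopy}
\end{equation}
Multiplying over the $T$ factors in Eq.~\eqref{eq:born} gives $p_\sigma(\bm b)^2\le e^{Ta^2\delta}\,p_{\rho_+}(\bm b)\,p_{\rho_-}(\bm b)$ for every record.

The output on a record $\bm b$ is wrong for at least one of $\rho_+$ and $\rho_-$.
Let $w(\bm b)$ be the probability of $\bm b$ under one such state, and let $r(\bm b)$ be its probability under the other state of the pair.
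Then $W:=\sum_{\bm b}w(\bm b)\le2\eta<1$ and $\sum_{\bm b}r(\bm b)=2-W$.
Since $\sum_{\bm b}p_\sigma(\bm b)=1$, the Cauchy--Schwarz inequality gives
\begin{equation}
e^{-Ta^2\delta}\le\Big(\sum_{\bm b}\sqrt{w(\bm b)\,r(\bm b)}\Big)^2\le W(2-W)\le4\eta(1-\eta).
\label{eq:cs}
\end{equation}
Taking logarithms and letting $a\downarrow a_0$ proves Eq.~\eqref{eq:main}.
\end{proof}

Proposition~\ref{prop:lower} contains the result of Ref.~\cite{wu2024}, including its constant.
Since $\Tr|H_0|\le2^n\vabs{H_0}_2$, condition~\eqref{eq:oldrange} implies $\epsilon\le\epsilon_*/3$.
For $\eta=1/3$, the first two factors in Eq.~\eqref{eq:main} then multiply to at least $\frac49\ln\frac98>\frac{4}{81}>\frac1{27}$.

Two changes account for the shorter proof.
\begin{itemize}
\item[(1)] \textbf{The two perturbed states are tested against each other.}
Ref.~\cite{wu2024} tests $\Ibb/2^n$ against a random choice of $(\Ibb\pm3aH_0)/2^n$.
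It needs Le Cam's lemma to pass from the success probability to the total variation distance, a one-sided bound to pass to the likelihood ratio of the mixture, and Jensen's inequality to pass from the mixture to a product of two likelihoods.
In Eq.~\eqref{eq:cs}, that product controls the failure probability directly, and the three conversions disappear.

\item[(2)] \textbf{Both states are shifted by $a|H_0|$.}
The original proof needs $a$ to be small twice: once to keep the states positive, and once to apply $\ln(1-u)\ge-2u$ on $u\in[0,0.79]$.
Here the relation $\rho_\pm\succeq\Ibb/N$ does both jobs, and Eq.~\eqref{eq:onecopy} holds for all $a>0$.
\end{itemize}
Because Eq.~\eqref{eq:onecopy} holds outcome by outcome, adaptivity requires no chain rule, induction or martingale either.

\section{Tightness of the lower bound}
\label{sec:tight}

We first consider the range of accuracies.
If $H$ is a projector of rank $k$ with $0<k<2^n$, then $\Tr(H_0^2)=k(1-2^{-n}k)$ and $\Tr|H_0|=2k(1-2^{-n}k)$, so $\epsilon_*=1/2$.
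At error $1/2$ the constant output $v=1/2$ always succeeds.
Proposition~\ref{prop:lower} therefore covers every accuracy at which a measurement is needed.
In comparison, condition~\eqref{eq:oldrange} reads $\epsilon\le2^{-n}/3$ when $k=1$.

The value of the bound can be attained even when it is exponentially large.
Take $L=0$, so that the circuit is a layer of arbitrary single-qubit gates and $\Scal$ is the set of pure product states.
For $n=3m$, let
\begin{equation}
R=\left(\frac{X^{\otimes3}+Y^{\otimes3}+Z^{\otimes3}}{\sqrt3}\right)^{\otimes m}.
\label{eq:R}
\end{equation}
The three Pauli strings are traceless and anticommute pairwise, so $\Tr R=0$, $R^2=\Ibb$ and $\epsilon_*=1$.
Any three Bloch vectors $(x_j,y_j,z_j)$ satisfy
\begin{equation}
|x_1x_2x_3+y_1y_2y_3+z_1z_2z_3|\le|x_1x_2|+|y_1y_2|+|z_1z_2|\le1,
\end{equation}
with equality for $\ket{000}$. Hence $\delta(R)=3^{-m}$.
Expanding $R$ into its $3^m$ Pauli terms gives $M=3^{m/2}$ in Proposition~\ref{prop:upper}.
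The two propositions thus determine the sample complexity of $R$ to be $\Theta(3^{n/3}\epsilon^{-2}\ln(1/\eta))$ for $\epsilon\le1/2$ and $\eta\le1/3$.

Finally, Eq.~\eqref{eq:target} can fail just above $\epsilon_*$, even when $\epsilon$ is much smaller than $\vabs{H_0}_2$.

\begin{proposition}[Sharpness of the Threshold]
\label{prop:sharp}
Let $L=0$ and fix $0<\mu<\epsilon\le1/4$.
There are observables $H$ on $n=3m$ qubits, with $\vabs{H_0}_2\ge1/2$, such that as $m\to\infty$,
\begin{equation}
\epsilon_*\to\mu
\qquad\text{and}\qquad
\frac{\Tr(H_0^2)^2}{\epsilon^2\,\delta(H_0)\,4^n}\ge\frac{\mu^4-o(1)}{4\epsilon^2}\,3^{m},
\label{eq:sharp}
\end{equation}
while $\lceil4/(\epsilon-\mu)^2\rceil$ copies suffice to reach error $\epsilon$ with probability at least $2/3$.
\end{proposition}

The idea is to add $\mu R$ to the projector onto an entangled stabilizer state.
The added term dominates $\Tr(H_0^2)$, but an estimator can ignore it when $\epsilon>\mu$.
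The details are given in Appendix~\ref{app:sharp}.
Since $\epsilon/\mu$ can be arbitrarily close to $1$, Eq.~\eqref{eq:target} does not hold uniformly on $\epsilon\le C\epsilon_*$ for any $C>1$.

\section{Conclusion and discussion}

We derived the lower bound of Wu et al.\ from the single-copy relation~\eqref{eq:onecopy} and the Cauchy--Schwarz inequality.
The same lines give the dependence on the failure probability and extend the bound to all accuracies below the sharp threshold $\Tr(H_0^2)/\Tr|H_0|$.
The circuit enters only through the set $\Scal$, so the proof applies to any family of measurement bases.

As noted in Ref.~\cite{wu2024}, the bound can be loose for low-rank observables, and our proof does not change this.
For $H=\ket{0^n}\!\bra{0^n}$ it is only of order $4^{-n}\epsilon^{-2}$.
A natural next step is to replace the supremum in $\delta(H_0)$ by an average over outcomes and to optimize the direction of the perturbation, in the spirit of Ref.~\cite{chen2026}, while retaining a wide range of accuracies.

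\appendix

\section{Review of the greedy projection decomposition}
\label{app:greedy}

Proposition~2 of Ref.~\cite{wu2024} states that the decompositions used in Proposition~\ref{prop:upper} exist for every $\epsilon_1>0$ when the circuit is tomography-complete.
This follows from the usual argument for matching pursuit~\cite{mallat1993}.
The map
\begin{equation}
D_\theta(A)=U_L(\theta)^\dagger\,\mathrm{diag}\!\left[U_L(\theta)AU_L(\theta)^\dagger\right]U_L(\theta)
\end{equation}
is an orthogonal projection for the Frobenius inner product.
Tomography-completeness means that no nonzero Hermitian $A$ is annihilated by every $D_\theta$.
Thus $\sup_\theta\vabs{D_\theta(A)}_F$ is a norm on a finite-dimensional space, and it is at least $c\vabs{A}_F$ for some $c>0$.
The greedy algorithm sets $H^{(0)}=H$ and $H^{(k+1)}=H^{(k)}-D_\theta(H^{(k)})$, choosing $\theta$ to minimize the Frobenius norm of the result.
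By the Pythagorean theorem, $\|H^{(k+1)}\|_F^2\le(1-c^2)\|H^{(k)}\|_F^2$.
Hence $\widehat H=H-H^{(K)}$ has the required form and converges to $H$ geometrically in $K$.

\section{Proof of Proposition~\ref{prop:sharp}}
\label{app:sharp}

\begin{proof}
Let $G$ be the projector onto $\ket{g}^{\otimes m}$, where $\ket{g}=(\ket{000}+\ket{111})/\sqrt2$.
Set $H=G+\mu R$, with $R$ as in Eq.~\eqref{eq:R}.
Then $H_0=G_0+\mu R$ with $G_0=G-2^{-n}\Ibb$, and $\vabs{H_0}_2\ge1-2^{-n}-\mu\ge1/2$.

We have $\vabs{G_0}_F\le1$ and $\Tr|G_0|\le2$, whereas $\vabs{R}_F=2^{n/2}$ and $\Tr|R|=2^n$.
The triangle inequalities for these two norms give
\begin{equation}
2^{-n}\Tr(H_0^2)\to\mu^2,\qquad 2^{-n}\Tr|H_0|\to\mu,
\end{equation}
and hence $\epsilon_*\to\mu$.

The squared overlap of $\ket{g}$ with a product of three unit vectors $\alpha_j\ket0+\beta_j\ket1$ is
\begin{equation}
\tfrac12|\alpha_1\alpha_2\alpha_3+\beta_1\beta_2\beta_3|^2\le\tfrac12\left(|\alpha_1\alpha_2|+|\beta_1\beta_2|\right)^2\le\tfrac12 .
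\end{equation}
Therefore $|\bra{\psi}G_0\ket{\psi}|\le2^{-m}$ for every $\ket{\psi}\in\Scal$.
Together with $\delta(R)=3^{-m}$, this gives $\delta(H_0)\le(2^{-m}+\mu3^{-m/2})^2\le4\cdot3^{-m}$, which proves Eq.~\eqref{eq:sharp}.

The state $\ket{g}^{\otimes m}$ is a stabilizer state, so $G$ is the average of the $2^n$ signed Pauli strings in its stabilizer group.
Each string is diagonalized by single-qubit gates.
Proposition~\ref{prop:upper} therefore applies with $\widehat H=G$, $M=1$, $\epsilon_1=\mu$, $\epsilon_2=\epsilon-\mu$ and $\eta=1/3$.
The resulting protocol is direct fidelity estimation~\cite{flammia2011,dasilva2011}.
Since $2\ln6<4$, it uses at most $\lceil4/(\epsilon-\mu)^2\rceil$ copies.
\end{proof}

\end{document}
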